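\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\hz}{\hat{\mathbf{z}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ham}{ham}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Winner-take-all bottlenecks are forced to be symbolic\\ exactly at the Shannon limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A winner-take-all (WTA) bottleneck is known to recover categorical latent factors if it has the same shape as the latents and solves a full-rank family of tasks without error. We determine how much supervision is actually needed. Let $m$ heads of width $K$ predict $n$ random linear tasks on $m$ factors, with relative squared error $\varepsilon\to0$. The number of tasks and the error matter only through $R=\frac n2\log\frac1\varepsilon$, and there is a sharp threshold at the capacity $m\log K$ of the bottleneck. If the heads match the factors and $R\ge(1+\eta)m\log K$, then every network with this error is close to a permutation of the latents. This holds for all sizes and for every number of tasks, including one, with no assumption on the encoder or on the readout weights. If $R\le(1-\eta)m\log K$, the same error is attained by a network whose neurons predict the latent categories at chance level. For a fixed number of factors, the same threshold governs factors of unequal sizes and heads that are too wide, up to width $o(k^{3/2})$, where $k$ is the smallest number of categories. This range of widths is optimal.
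\end{abstract}

\section{Introduction}

In a winner-take-all (WTA) circuit, the neurons of a group compete and only one stays active. A layer of such groups turns its input into a string of discrete values. These values need not have individual meanings. They may name properties of the input, such as shape and color, but they may equally well be the digits of an arbitrary serial number. We ask when training on downstream tasks forces the first kind of code.

Gutheil, Hitzginger and Legenstein \cite{ghl} found a setting in which it does. Their data have $m$ latent factors with $k$ categories each, their bottleneck has $m$ heads of width $k$, and a linear readout predicts the logits of $n$ tasks. If the predictions are exact and the task matrix has rank $mk$, the code is the latent vector up to a relabeling of factors and categories. Their experiments go beyond this theorem. Symbolic codes appear with fewer than $mk$ tasks, with nonzero error, and with heads that are too wide. They ask for conditions that cover wide heads.

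We show that all three phenomena are governed by one comparison. Let the heads have width $K$ and let the logits be predicted with relative squared error $\varepsilon$. A symbolic code is forced precisely when, to first order,
\begin{equation}\label{eq:law}
\frac n2\log\frac1\varepsilon\;>\;m\log K .
\end{equation}
The left side is Shannon's rate for describing $n$ independent Gaussian numbers with relative error $\varepsilon$. The right side is the capacity of the bottleneck. Below the threshold, the heads can store the digits of the answers and ignore the latents. Above it, the network has to exploit some structure in the answers. Our main result is that only one way of doing so exists: almost every winner must name a latent category.

We prove this for matched heads, uniformly in $m$, $k$ and $n$. For fixed $m$ we also prove it for unequal factors and for heads of any width $o(k^{3/2})$. Thus $O(m\log k)$ tasks suffice at a small constant error, and a single task suffices at error $k^{-(2+\eta)m}$. The constant $2$ cannot be lowered.

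\section{Related work}

\paragraph{Disentanglement from many tasks}
Linear decodability of continuous latents after multi-task training was observed in \cite{jf} and proved in \cite{vbr}. Axis-aligned recovery has been derived from sparsity of the tasks \cite{lach,pfa}. These guarantees need a rich family of tasks. The closest work is \cite{ghl}, whose model we use. Its proof starts by inverting the task matrix. That step is unavailable here, since our task matrix may have a single row.

\paragraph{Blind separation and dictionary learning}
Behr and Munk showed that finite-alphabet sources can be identified from one noiseless mixture \cite{bm1}, and studied noisy estimation under separation conditions \cite{bm2}. Their alphabet is a known set of numbers, so a source has one unknown weight per mixture. Here every category has its own unknown weight. Stability theorems for dictionary learning \cite{gh} use many real coefficient vectors on each support, and a lower bound for the dictionary on sparse vectors. Neither is available in our setting. We are not aware of an earlier sharp threshold for the error at which an unknown additive code becomes identifiable.

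\paragraph{Superposition codes}
A WTA layer with a linear readout is a sparse superposition code. Such codes attain channel capacity when the codebook is known \cite{jb}, and they attain the Gaussian rate--distortion function \cite{vjt}. This explains the form of \eqref{eq:law}. Our results are inverse theorems for these codes: the learner chooses its own codebook after seeing the tasks, and we classify the encoders that beat the Gaussian rate.

\paragraph{Proof techniques}
We borrow random sampling of cells from lower bounds for locally decodable codes \cite{kt}, a planted second-moment computation from \cite{mnsz}, and the choice of a maximally concentrated set of coordinates from \cite{glmwz}. Our final rounding step is an elementary one-hot analogue of the Friedgut--Kalai--Naor theorem \cite{fkn}.

\section{Problem formulation}\label{sec:problem}

\paragraph{Latent features:}
Let $m\ge2$, and let $Z=(Z_1,\dots,Z_m)$ have independent coordinates, with $Z_i$ uniform on $[l_i]$. Put $k=\min_i l_i\ge2$ and $l=\sum_i l_i$. A \emph{feature} $a$ is one category of one factor, and $P(a)$ is the probability that it is present. The vector $\z\in\{0,1\}^l$ indicates the $m$ features that are present. Its possible values form the set $\cZ$.

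\paragraph{WTA encoder:}
The bottleneck has $m$ heads with $K\ge\max_i l_i$ neurons each. The winners are $H=(H_1,\dots,H_m)\in[K]^m$, and $\hz\in\{0,1\}^{mK}$ is their indicator vector. In \cite{ghl}, a neural network computes $H$ from an injective transformation of $Z$. We allow any joint law of $(Z,H)$ with the given law of $Z$. This covers all architectures, as well as encoder noise and confounding inputs.

\paragraph{Tasks and error:}
The target logits are $W\z$. The entries of $W\in\mathbb R^{n\times l}$ are independent and log-concave, with mean $0$ and variance $1$. Gaussian tasks are included. Up to scaling and offsets, so are the random tasks used in \cite{ghl} (Appendix~\ref{app:facts}). A \emph{network} is an encoder together with a readout matrix $V\in\mathbb R^{n\times mK}$. Both may depend on $W$ in any way. The network has \emph{error at most $\varepsilon$} if
\[
\E\,|V\hz-W\z|^2\le\varepsilon mn ,
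\]
where $|\cdot|$ is the Euclidean norm and the expectation is over $(Z,H)$. We call
\[
R=\frac n2\log\frac1\varepsilon
\]
the \emph{precision}. Logarithms are natural unless a base is shown.

\paragraph{Symbolic score:}
A \emph{labeling} assigns one feature to each neuron. The \emph{score} of a network is the maximum, over labelings, of the expected fraction of present features that are the label of some winner. At score $1$, a feature is present exactly when one of the neurons labeled with it wins. The representation is then symbolic in the sense of \cite{ghl}. Chance level is $1/k$, the success probability of the best label chosen without seeing the code.

\paragraph{Asymptotic conventions:}
We fix $\eta\in(0,1)$ and consider any sequence of parameters with $\varepsilon\to0$. Unless stated otherwise, $m$, $l_i$, $K$ and $n$ may stay bounded or grow at arbitrary rates. ``With high probability'' refers to $W$, and all $o(1)$ terms are uniform over networks.

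\section{Theoretical Results}

We begin with heads that match the factors.

\begin{theorem}\label{thm:matched}
Let $l_1=\dots=l_m=K=k$ and $R\ge(1+\eta)\,m\log k$. With high probability, every network with error at most $\varepsilon$ admits a permutation $\pi$ of $[m]$ and permutations $\psi_j$ of $[k]$ such that
\[
\frac1m\sum_{j=1}^m P\big(H_j\ne\psi_j(Z_{\pi(j)})\big)=o(1).
\]
\end{theorem}

Following \cite{ghl}, we call such a relabeling a \emph{structured permutation}. Since the sequence of parameters is arbitrary, the theorem is uniform in the following sense. For all $\eta,\delta>0$ there is an $\varepsilon_0$, independent of $m$, $k$ and $n$, such that the failure probability and the average above are at most $\delta$ whenever $\varepsilon\le\varepsilon_0$ and $R\ge(1+\eta)m\log k$.

The next result treats unequal factors and wide heads. Wider heads can store more digits, and the threshold moves accordingly.

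\begin{theorem}\label{thm:wide}
Let $m$ be fixed, $K=o(k^{3/2})$ and $R\ge(1+\eta)\,m\log K$. With high probability, every network with error at most $\varepsilon$ has score $1-o(1)$.
\end{theorem}

Below the threshold, both conclusions fail completely.

\begin{theorem}\label{thm:below}
Let $K\le k^{3/2}$ and $R\le(1-\eta)\,m\log K$. With high probability, some network with a deterministic encoder has error at most $\varepsilon$ and score at most $1/k+o(1)$.
\end{theorem}

At error $\varepsilon$, the critical number of tasks is therefore
\[
n^*=\frac{2m\log K}{\log(1/\varepsilon)} .
\]
Two facts about zero error complete the picture. The second shows that the restriction on $K$ in Theorem~\ref{thm:wide} is necessary.

\begin{proposition}\label{prop:exact}
(a) Let $l_1=\dots=l_m=K=k$ and $n\ge1$. Almost surely, the code of every network with zero error is a structured permutation of the latents.

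(b) Let $l_1=\dots=l_m=k$ be a square and $K=k^{3/2}$. There is an encoder with score at most $\frac56+\frac1{6\sqrt k}$ that admits a readout with zero error for every $W$.
\end{proposition}

We outline the argument for Theorem~\ref{thm:matched}. Take two samples whose winners agree outside a small block of heads. The difference of their logits must be explained by the few readout vectors in that block. Once the pairs outnumber these vectors, each pair whose latent difference points in a new direction is a coincidence of probability about $e^{-R}$. A given sample has at most $k^m$ possible partners. So if $R>m\log k$, most samples have no accidental partner, and the latent differences lie near a subspace of small dimension.

This makes the differences sparse. Sparse differences are far fewer, so a second count gives almost the exact dimension of the subspace. Comparing dimensions shows that $\hz$ is nearly an affine function of $\z$. A one-hot vector that is nearly affine must essentially depend on one factor.

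Theorem~\ref{thm:wide} applies the same count to random subsets of neurons. Theorem~\ref{thm:below} stores the digits of the logits. Complete proofs are in the appendix.

\section{Discussion}

For random tasks, the number of tasks and their accuracy can be traded against each other at the rate given by \eqref{eq:law}. The rank of the task matrix plays no role. The criterion involves only the error, the number of tasks and the size of the bottleneck, so within the model it can be evaluated without latent labels. It also prices overparameterization: doubling the width of the heads costs $m$ more bits of precision. Above the threshold the code transfers to new linear tasks, since each neuron can be given the weight of its label.

The results have limits. The error is a population error on logits, and we give no explicit rates for the $o(1)$ terms. We describe all accurate networks, but not whether gradient descent finds one. Theorem~\ref{thm:wide} is proved for fixed $m$ only. Whether it holds uniformly in $m$, as Theorem~\ref{thm:matched} does, remains open.

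\appendix
\section{Technical appendices}

\subsection{Definitions and derivations for Section~\ref{sec:problem}}\label{app:facts}

\paragraph{The tasks of \cite{ghl}:}
There the weight of feature $a$ is $\log(p_a/q_a)$, where $p$ and $q$ are independent uniform points of the simplex for each factor. Such a point is a normalized vector of independent exponential variables. Hence the weights are independent logistic variables, plus one constant for each task and factor. These constants and the bias shift each logit by an amount that does not depend on $\z$. The readout vectors of one head can absorb the shift. The logistic law is log-concave, so rescaling gives our model.

\paragraph{Notation:}
We write $\Ent$ for Shannon entropy and $\ham$ for Hamming distance, so that $|\z-\z'|^2=2\ham(Z,Z')$. For a random vector $f$, put $\|f\|^2=\E|f|^2$. Let
\[
\lambda=1/\log(1/\varepsilon).
\]
A sample $(Z,H)$ is \emph{accurate} if $|V\hz-W\z|^2\le\varepsilon mn/\lambda$. If the error is at most $\varepsilon$, a sample is accurate with probability at least $1-\lambda$. Our claims are statements about convergence in probability, so we may pass to subsequences along which each parameter is constant or tends to infinity.

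\paragraph{Standard facts:}
\begin{itemize}
\item[(F1)] Linear combinations of independent log-concave variables are log-concave, hence unimodal. If $y$ is log-concave with mean $0$ and variance $1$, its density is at most $1$ and $P(|y|>t)\le e^{1-t}$ \cite{lv}.
\item[(F2)] If a random vector has independent coordinates with densities at most $1$, its orthogonal projection onto any $t$-dimensional subspace has density at most $C^t$, for an absolute constant $C$ \cite{rv}.
\item[(F3)] $\operatorname{Cov}(\z)\preceq I/k$. If all $l_i=k$, then $k\operatorname{Cov}(\z)$ is an orthogonal projection.
\item[(F4)] For $\alpha\le1/2$, a Hamming ball of radius $\alpha m$ in $[k]^m$ has at most $k^{\chi(\alpha)m}$ points. Here $\chi(\alpha)$ is $\alpha$ plus the binary entropy of $\alpha$ in bits.
\item[(F5)] If a distribution $\mu$ on $[k]$ has entropy $(1-\theta)\log k$, then
\[
|\mu-\mathbf1/k|^2\le\max\mu-1/k\le2\theta^{1/4}.
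\]
By concavity, this bound passes to averages over distributions.
\end{itemize}
To check (F5), let $p=\max\mu$. The divergence $\theta\log k$ from the uniform distribution is at least $2(p-1/k)^2$ and at least $p\log k-\log2$. Use the first bound if $\log k\le\theta^{-1/2}$ and the second otherwise.

\subsection{A counting lemma}

A \emph{relation} is a vector $r=(u,v)\in\mathbb R^d\times\mathbb R^l$ with $|r|^2\le4m$. A matrix $A\in\mathbb R^{n\times d}$ \emph{satisfies} $r$ if
\[
|Au-Wv|^2\le4\varepsilon mn/\lambda .
\]
The lemma says that, away from one subspace, no matrix satisfies many more relations than chance allows.

\begin{lemma}\label{lem:count}
Let $\gamma>0$, and let $\varepsilon$ be small enough in terms of $\gamma$. Let $T>d$ be an integer, and let $Q$ be a finitely supported distribution on relations that does not depend on $W$. With probability at least $1-e^{-\gamma RT/2}$, the following holds. For every $A$ there is a subspace $F$, spanned by fewer than $T$ relations from the support of $Q$, such that
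\begin{equation}\label{eq:count}
Q\{r:\ A\text{ satisfies }r,\ \dist(r,F)^2>\lambda m\}\le e^{-(1-d/T-\gamma)R}.
\end{equation}
\end{lemma}

\begin{proof}
Call a tuple $(r_1,\dots,r_T)$ \emph{separated} if each member has squared distance more than $\lambda m$ from the span of its predecessors. Call it a \emph{witness} if, in addition, one matrix satisfies all its members. Suppose some $A$ has no suitable $F$. Drawing relations one at a time shows that
\begin{equation}\label{eq:many}
Q^{\otimes T}(\text{witnesses})\ge e^{-(T-d-\gamma T)R}.
\end{equation}

Now fix a separated tuple. Let $X_u$ and $X_v$ have columns $u_t/\sqrt m$ and $v_t/\sqrt m$, and put $G=X_u^\top X_u+X_v^\top X_v$. Then $\det G\ge\lambda^T$ and $\tr G\le4T$. Choose an orthogonal matrix $(O,O')$ such that the $T-d$ columns of $O$ lie in $\ker X_u$. By Fischer's inequality,
\[
\det\big((X_vO)^\top X_vO\big)=\det(O^\top GO)\ge\frac{\det G}{\det(O'^\top GO')}\ge\lambda^Te^{-4T}.
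\]
By (F1) and (F2), the random matrix $WX_vO$ has density at most $(C/\lambda)^{nT/2}$ on a space of dimension $N=n(T-d)$. Here and below, $C$ is an absolute constant that may change between formulas.

If the tuple is a witness for $A$, then $WX_vO=(WX_v-AX_u)O$ has squared Frobenius norm at most $4\varepsilon nT/\lambda$. This condition no longer involves $A$. It defines a ball of volume at most
\[
\Big(\frac{8\pi e\,\varepsilon T}{\lambda(T-d)}\Big)^{N/2}\le e^{-(T-d)R}(C/\lambda)^{nT/2},
\]
where we used $(T/(T-d))^{T-d}\le e^T$. So the left side of \eqref{eq:many} has expectation at most $e^{-(T-d)R}(C/\lambda)^{nT}$. By Markov's inequality, \eqref{eq:many} has probability at most $e^{-\gamma RT}(C/\lambda)^{nT}$. Finally, $n\log(C/\lambda)\le\gamma R/2$ for small $\varepsilon$.
\end{proof}

Fix an integer $C_0$ with $(1-2/C_0)(1+\eta)\ge1+\eta/2$. The \emph{coarse form} of Lemma~\ref{lem:count} is the case $d\ge1$, $T=C_0d$ and $\gamma=1/C_0$. It fails with probability at most $e^{-Rd/2}$. If $R\ge(1+\eta)m\log K$, the right side of \eqref{eq:count} is then at most $K^{-(1+\eta/2)m}$.

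\subsection{Proof of Theorem~\ref{thm:matched}}\label{app:matched}

In this section $l_i=K=k$. We write $p_\nu$ for the probability that neuron $\nu$ wins and $\hz_j$ for the one-hot vector of head $j$. We first reduce the theorem to three estimates.

\begin{lemma}\label{lem:round}
Suppose that
\begin{itemize}
\item[(i)] $\|\hz-g(\z)\|^2\le\theta m$ for some affine map $g$;
\item[(ii)] $\sum_\nu(p_\nu-1/k)_+\le\theta m$;
\item[(iii)] $\Ent(H)\ge(1-\theta)m\log k$.
\end{itemize}
Then $H$ differs from a structured permutation of $Z$ in an expected fraction of heads that tends to $0$ with $\theta$, uniformly in $m$ and $k$.
\end{lemma}

\begin{proof}
Fix a head $j$ and put $f_i=\E[\hz_j\mid Z_i]-\E\hz_j$. The best affine approximation of $\hz_j$ is $g_j=\E\hz_j+\sum_if_i$. Let $\theta_j=\|\hz_j-g_j\|^2$. By (i), the $\theta_j$ have average at most $\theta$.

For $I\subseteq[m]$, draw two copies of $Z_I$ and two copies of $Z_{I^c}$, all independent. Combine them into four inputs $Z^{st}$, $s,t\in\{1,2\}$. Encode these independently, and let $e^{st}$ be the resulting one-hot vectors of head $j$. Except with probability $64\theta_j$, we have $|e^{st}-g_j(Z^{st})|<1/4$ for all four. In that case $e^{11}+e^{22}-e^{12}-e^{21}$ is an integer vector of norm less than $1$. It is therefore zero, so $e^{11}=e^{21}$ or $e^{11}=e^{12}$.

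It follows that the two events
\[
|g_j(Z^{11})-g_j(Z^{21})|\ge\tfrac12,\qquad |g_j(Z^{11})-g_j(Z^{12})|\ge\tfrac12
\]
occur together with probability at most $64\theta_j$. They are independent, since $g_j$ is additive. So one of them has probability at most $8\sqrt{\theta_j}$. If it is the first, then
\[
\sum_{i\in I}\|f_i\|^2\le\|\hz_j-\E[\hz_j\mid Z_{I^c}]\|^2=P(e^{11}\ne e^{21})\le\rho_j:=8\sqrt{\theta_j}+64\theta_j .
\]
If it is the second, the same bound holds for $I^c$.

Let $i(j)$ be the first index at which the partial sums of $\|f_i\|^2$ exceed $\rho_j$, or any index if there is none. Taking $I=[i(j)]$ gives $\sum_{i\ne i(j)}\|f_i\|^2\le2\rho_j$. Let $\psi_j(Z_{i(j)})$ be the most likely value of $H_j$ given $Z_{i(j)}$. Then
\[
\delta_j:=P\big(H_j\ne\psi_j(Z_{i(j)})\big)\le\|\hz_j-\E[\hz_j\mid Z_{i(j)}]\|^2\le\theta_j+2\rho_j .
\]
The average $\delta$ of the $\delta_j$ is thus $O(\sqrt\theta)$.

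The fraction of values missed by $\psi_j$ is at most $\delta_j$ plus the total variation distance of $H_j$ from the uniform law. By (ii), we can make all $\psi_j$ bijective by changing an average fraction at most $\delta+\theta$ of their values. Fano's inequality gives
\[
\Ent(H)\le\big(|\{i(j):j\in[m]\}|+\chi(\delta)m\big)\log k .
\]
By (iii), we can make $j\mapsto i(j)$ bijective by reassigning at most $(\theta+\chi(\delta))m$ heads.
\end{proof}

The next two lemmas assume that $m\to\infty$ and $R\ge(1+\eta)m\log k$. Their conclusions hold with high probability for all networks with error at most $\varepsilon$.

\begin{lemma}\label{lem:entropy}
The quantities $\Ent(Z\mid H)$, $\Ent(H\mid Z)$ and $m\log k-\Ent(H)$ are all $o(m\log k)$.
\end{lemma}

\begin{proof}
Use the coarse form of Lemma~\ref{lem:count} with $d=1$ and $Q$ uniform on the relations $(1,\z)$. Given a code $\hz$, take $A=V\hz$. The set in \eqref{eq:count} has mass less than $k^{-m}$, so it is empty. Hence all $\z$ that form an accurate sample with this code lie within distance $\sqrt{\lambda m}$ of a subspace of dimension less than $C_0$.

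Cover the ball of radius $\sqrt m$ in this subspace by $(3\sqrt m)^{C_0}$ unit balls. Two such vectors $\z$ that project into the same unit ball have Hamming distance $o(m)$. By (F4), there are $k^{o(m)}$ such vectors in total. Samples are accurate with probability $1-o(1)$, so $\Ent(Z\mid H)=o(m\log k)$. The other two quantities are nonnegative and add up to $\Ent(Z\mid H)$.
\end{proof}

We work in the space $L^2$ of real functions of $(Z,H)$, and operators act on random vectors coordinatewise. We write $P_\cF$ for the orthogonal projection onto a subspace $\cF$. Let $\cL$ be the span of the coordinates of $\z-\E\z$.

\begin{lemma}\label{lem:resample}
For each $\tau\in(0,1)$ there is an integer $q$ with the following property. Split the heads into $q$ fixed blocks whose sizes differ by at most one. Let $B$ be a block of size $b$, let $\cN$ be any set of neurons in $B$, and let $U_0$ be the set of winners outside $\cN$. Then there are a function $U$ of $(Z,H)$ that determines $U_0$, and a subspace $\cF\subseteq L^2$ orthogonal to all functions of $U$, such that
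\begin{align}
\Ent(H\mid U)&\ge\Ent(H\mid U_0)-\tau b\log k,\label{eq:r1}\\
\dim\cF&\le\min\{|\cN|,\,b(k-1)\}+\tau bk,\label{eq:r2}\\
\|\hz-\E[\hz\mid U]-P_\cF\hz\|^2&=o(m),\label{eq:r3}\\
\E\ham(Z,Z')&=\tfrac1k\tr(P_\cF P_\cL)+o(m).\label{eq:r4}
\end{align}
Here $(Z',H')$ is a conditionally independent copy of $(Z,H)$ given $U$.
\end{lemma}

\begin{proof}
Choose $\alpha\in(0,1/2)$ with $\chi(\alpha)\le\tau/20$. Then choose $q\ge8C_0/(\alpha\tau)$ so large that, for large $m$, we have $2b\le\min\{\eta/4,\tau/20\}m$. Two accurate samples that agree outside $B$ give a relation $r=(\hz_B-\hz_B',\z-\z')$, which the corresponding columns of $V$ satisfy.

\emph{First count.} Let the two samples be conditionally independent given $H_{B^c}$. Let $Q$ be the law that $r$ would have if $Z,Z',H_B,H_B'$ were independent and uniform. Under the true law, each value of this quadruple has probability at most $k^{-m}$. So the true law of $r$ is at most $k^{m+2b}Q$.

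The coarse form of Lemma~\ref{lem:count} with $d=bk$ gives a subspace $F$ of dimension at most $C_0bk$ with
\[
P\big(\dist(r,F)^2>\lambda m\big)\le2\lambda+k^{-\eta m/4}.
\]
Since $|r|^2\le4m$, we get $\E\dist(r,F)^2=o(m)$. Thus $\z-\z'$ has mean squared distance $o(m)$ from a subspace of dimension at most $C_0bk$. Its second moment matrix is $2\E\operatorname{Cov}(\z\mid H_{B^c})\preceq2I/k$. Therefore $\E\ham(Z,Z')\le C_0b+o(m)$.

Consequently, some function $Z^*$ of $H_{B^c}$ has $\E\ham(Z,Z^*)\le C_0b+o(m)$. Call a sample \emph{far} if $\ham(Z,Z^*)>\alpha m/2$. For large $m$, this has probability at most $\tau/2$. Let $U$ record $U_0$, whether the sample is far, and the whole sample if it is far. Then
\[
\Ent(H\mid U_0)\le\log2+\tfrac\tau2\,b\log k+\Ent(H\mid U),
\]
which proves \eqref{eq:r1}.

\emph{Second count.} Now let the two samples be conditionally independent given $U$. Then $\ham(Z,Z')\le\alpha m$ always. The vector $\hz-\hz'$ is supported on $\cN$ and sums to zero in each head. It therefore lies in a subspace of dimension $d\le\min\{|\cN|,b(k-1)\}$, which we identify isometrically with $\mathbb R^d$.

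Define a new $Q$ as follows. Take $Z$ uniform and $Z'$ uniform in the Hamming ball of radius $\alpha m$ around $Z$. Take $(H_B,H'_B)$ uniform among the pairs with the same winners outside $\cN$. By (F4), the true law of $r$ is at most $k^{\chi(\alpha)m+2b}Q\le k^{\tau m/10}Q$.

Apply Lemma~\ref{lem:count} with $T=d+\lceil\tau bk\rceil$ and $\gamma=\tau/4$. It fails with probability at most $e^{-\tau^2Rbk/8}$. As $R\to\infty$, a union bound covers all $q$ blocks and all $2^{bk}$ sets $\cN$. Since $1-d/T\ge\tau/2$, the right side of \eqref{eq:count} is at most $k^{-\tau m/4}$. We obtain a subspace $F$ with
\[
\dim F\le d+\tau bk,\qquad \E\dist(r,F)^2=o(m).
\]

Write $\Pi f=f-\E[f\mid U]$. The vector $(\Pi\hz,\Pi\z)$ equals $\E[r\mid Z,H]$. By convexity, it too has mean squared distance $o(m)$ from $F$. Let $\cF\subseteq L^2$ be spanned by the coordinates of its projection onto $F$. Then $\dim\cF\le\dim F$ and $P_\cF\Pi=P_\cF$, and
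\[
\|\Pi\hz-P_\cF\hz\|^2+\|\Pi\z-P_\cF\z\|^2=o(m).
\]
This proves \eqref{eq:r2} and \eqref{eq:r3}. Finally, $\E\ham(Z,Z')=\|\Pi\z\|^2=\|P_\cF\z\|^2+o(m)$. By (F3), the coordinates $x_a$ of $\z-\E\z$ satisfy $\sum_a x_a\otimes x_a=P_\cL/k$. Hence $\|P_\cF\z\|^2=\tr(P_\cF P_\cL)/k$, which gives \eqref{eq:r4}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matched}]
After passing to a subsequence, one of three cases applies.

\medskip\noindent\textbf{Case 1: $m\to\infty$.}
Fix $\tau$. Write $\omega$ for any quantity whose limit superior is bounded by a function of $\tau$ that tends to $0$ with $\tau$. It suffices to verify the hypotheses of Lemma~\ref{lem:round} with $\theta=\omega$. Hypothesis (iii) follows from Lemma~\ref{lem:entropy}.

\emph{The neurons are used evenly.} If $k$ is bounded, (ii) follows from Lemma~\ref{lem:entropy} and Pinsker's inequality. Suppose $k\to\infty$. Apply Lemma~\ref{lem:resample} to the set $\cN$ of neurons in $B$ with $p_\nu>1/k$, and put $p(\cN)=\sum_{\nu\in\cN}p_\nu$. We have $\Ent(U_0)\le b\log2+(m-p(\cN))\log k$. Lemma~\ref{lem:entropy} and \eqref{eq:r1} therefore give
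\[
\Ent(Z\mid U)\ge\Ent(H\mid U)-\Ent(H\mid Z)\ge\big(p(\cN)-\tau b-o(m)\big)\log k .
\]
On the other hand, Fano's inequality, \eqref{eq:r4} and \eqref{eq:r2} give
\[
\Ent(Z\mid U)\le m\log2+\E\ham(Z,Z')\log k\le\big(|\cN|/k+\tau b+o(m)\big)\log k .
\]
Comparing and summing over blocks yields $\sum_\nu(p_\nu-1/k)_+\le2\tau m+o(m)$. This is (ii).

\emph{The subspaces are almost contained in $\cL$.} Apply Lemma~\ref{lem:resample} to each block $B_t$, with $\cN$ consisting of all its neurons. Call the results $U_t$ and $\cF_t$, for $t=1,\dots,q$. By \eqref{eq:r1} and Lemma~\ref{lem:entropy},
\begin{equation}\label{eq:fresh}
\Ent(H_{B_t}\mid U_t)\ge(1-\omega)|B_t|\log k .
\end{equation}
Start from a sample $(Z^0,H^0)$. For $t=1,\dots,q$, let $(Z^t,H^t)$ be a conditionally independent copy of the previous sample given its value of $U_t$. All these samples have the law of $(Z,H)$, and the winners in $B_t$ change only at step $t$. The chain rule and \eqref{eq:fresh} give $\Ent(H^q\mid Z^0)\ge(1-\omega)m\log k$. By Lemma~\ref{lem:entropy}, the same bound holds for $\Ent(Z^q\mid Z^0)$. Applying (F5) to the laws of $Z_i^q$ given $Z_i^0$ shows that
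\[
\E\ham(Z^0,Z^q)\ge(1-1/k-\omega)m .
\]
The triangle inequality and \eqref{eq:r4} now give $\sum_t\tr(P_{\cF_t}P_\cL)\ge m(k-1)-\omega mk$. Together with \eqref{eq:r2}, this yields
\begin{equation}\label{eq:inside}
\sum_t\tr\big(P_{\cF_t}(I-P_\cL)\big)\le\omega mk .
\end{equation}

\emph{The code is almost affine.} Let $\xi=\hz-\mathbf1/k$. By \eqref{eq:fresh} and (F5), we have $\|\E[\xi_{B_t}\mid U_t]\|^2\le\omega|B_t|$. With \eqref{eq:r3}, this gives
\begin{equation}\label{eq:nearF}
\sum_t\|\xi_{B_t}-P_{\cF_t}\xi_{B_t}\|^2\le\omega m .
\end{equation}
To use \eqref{eq:inside}, we approximate $\xi$ by a vector with small covariance. Let $M$ have blocks $\hz_j-\E[\hz_j\mid H_1,\dots,H_{j-1}]$, with the coordinates of neurons with $p_\nu>2/k$ set to zero. Different heads of $M$ are uncorrelated, so $\E MM^\top\preceq2I/k$. Hence
\begin{equation}\label{eq:flat}
\|(I-P_\cL)P_{\cF_t}M_{B_t}\|^2\le\tfrac2k\tr\big(P_{\cF_t}(I-P_\cL)\big).
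\end{equation}
Moreover,
\begin{equation}\label{eq:nearM}
\|\xi-M\|^2\le2\sum_j\big\|\E[\xi_j\mid H_1,\dots,H_{j-1}]\big\|^2+2\sum_{p_\nu>2/k}p_\nu\le\omega m .
\end{equation}
The first sum is bounded by Lemma~\ref{lem:entropy}, the chain rule and (F5), and the second by (ii). Finally,
\[
\|(I-P_\cL)\xi_{B_t}\|\le\|\xi_{B_t}-P_{\cF_t}\xi_{B_t}\|+\|\xi_{B_t}-M_{B_t}\|+\|(I-P_\cL)P_{\cF_t}M_{B_t}\| .
\]
Squaring, summing over $t$ and using \eqref{eq:inside}--\eqref{eq:nearM} gives $\|\xi-P_\cL\xi\|^2\le\omega m$. This is (i).

\medskip\noindent\textbf{Case 2: $m$ is fixed and $k\to\infty$.}
We use Theorem~\ref{thm:wide}, whose proof does not depend on this section. It gives a labeling under which, with probability $1-o(1)$, the labels of the winners are exactly the present features. So only $o(k)$ features are not used as labels. There are as many neurons as features, so all but $o(k)$ features label exactly one neuron.

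Let the matrix $G$ send each of these features to its neuron, and all other features to zero. Then $\hz=G\z$ with probability $1-o(1)$. This gives (i) and (ii) of Lemma~\ref{lem:round} with $\theta=o(1)$. Fano's inequality gives (iii).

\medskip\noindent\textbf{Case 3: $m$ and $k$ are fixed.}
There are finitely many sets $\Gamma$ of pairs $(\z,\hz)$. Suppose that $\z$ is not a linear function of $\hz$ on $\Gamma$. Then some linear combination of the pairs, depending only on $\Gamma$, equals $(v,0)$ with $v\ne0$. If all pairs in $\Gamma$ are accurate for some $V$, then $|Wv|^2=O(\varepsilon n/\lambda)$. In that case at least half of the coordinates of $Wv$ are $O(\sqrt{\varepsilon/\lambda})$. By (F1) and Markov's inequality, this has probability $o(1)$.

So with high probability, for every $V$, the vector $\z$ is a linear function of $\hz$ on the set of accurate pairs. Once $\lambda<k^{-m}$, every $\z$ occurs in this set. As there are only $k^m$ codes, the set is the graph of a bijection. Theorem~1 of \cite{ghl} states that a bijection between all codes and all latent vectors that is given by a matrix is a structured permutation. Hence $H$ equals this permutation of $Z$ with probability at least $1-\lambda$.
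\end{proof}

\subsection{Proof of Theorem~\ref{thm:wide}}

Put $s=K/k$. The hypothesis gives $1\le s=o(\sqrt k)$, so $k\to\infty$. Since $m$ is fixed, we may assume $\lambda m<1$. We first record two consequences of Lemma~\ref{lem:count}. Given several indexed families of vectors in $\mathbb R^n$, a \emph{selection} picks one member from each family, and its \emph{sum} is the sum of these members.

\begin{lemma}\label{lem:lists}
With high probability, the following hold for all integers $\kappa\ge1$.
\begin{itemize}
\item[(a)] Take any $q\le m$ families of at most $\kappa$ vectors each. There is a set $\Lambda$ of at most $C_0m^2\kappa$ features with the following property. At most $|\cZ|\kappa^qK^{-(1+\eta/2)m}$ pairs of a selection and a vector $\z\in\cZ$ are such that $|\text{sum}-W\z|^2\le\varepsilon mn/\lambda$ and $\z$ has a feature outside $\Lambda$.
\item[(b)] Take any $2m-2$ families of at most $\kappa$ vectors each. Let $\Lambda'$ be the set of features $a$ such that $|\text{sum}-W(e_a-e_{a'})|^2\le4\varepsilon mn/\lambda$ for some selection and some $a'\ne a$. Then
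\[
\sum_{a\in\Lambda'}P(a)\le4C_0m\kappa/k+m^2(\kappa^2/K)^{m-1}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Pad the families to size $\kappa$, and encode a selection by a concatenation $u$ of one-hot vectors. We use the coarse form of Lemma~\ref{lem:count}. Its failure probabilities, summed over $q$ and $\kappa$, tend to zero. A relation that involves a feature absent from all relations spanning $F$ has distance at least $1$ from $F$.

For (a), let $Q$ be uniform on the relations $(u,\z)$. Let $\Lambda$ consist of the features that occur in the relations spanning $F$.

For (b), let $Q$ be the law of $(u,e_a-e_{a'})$, where $u$ and $a'$ are uniform and $a$ has probability $P(a)/m$, independently. The relations spanning $F$ involve at most $4C_0m\kappa$ features. Every other $a\in\Lambda'$ contributes at least $P(a)/(ml\kappa^{2m-2})$ to the left side of \eqref{eq:count}, which is at most $K^{-m}$. Now use $l\le mK$.
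\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Assume the conclusions of Lemma~\ref{lem:lists}. Fix a network and a small $\tau>0$, and put $c=(\tau/2)^m$. Constants in $O(\tau)$ depend only on $m$ and $\eta$. Other implied constants may also depend on $\tau$. We write $P(h_J)$ for $P(H_J=h_J)$, with $P(h_\emptyset)=1$, and use similar notation for joint and conditional probabilities.

\medskip\noindent\textbf{Step 1: every feature leaves a trace on some heads.}
Fix a factor $i$ and a set $J\subseteq[m]$. Partition the heads into $q$ parts: the set $J$, if it is nonempty, and singletons. We claim the following for all samples $(z,h)$ outside a set of probability $O(\tau)+o(1)$. If $a$ is the present feature of factor $i$, then some nonempty collection $\cS$ of parts satisfies
\begin{equation}\label{eq:trace}
P(h_\cS\mid a)\ge c\prod_{\beta\in\cS}l_iP(h_\beta),
\end{equation}
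where $h_\cS$ lists the winners in these parts.

Form a random box $X=\prod_\beta X_\beta$. Each value $h_\beta$ is put into $X_\beta$ independently, with probability
\[
\pi_\beta(h_\beta)=\min\big\{1,\ \tau l_i\big(P(h_\beta)+K^{-|\beta|}\big)\big\}.
\]
Let $P_0$ be the law of this box, and put $\pi(h)=\prod_\beta\pi_\beta(h_\beta)\ge(\tau l_i)^qK^{-m}$. Now draw an independent sample $(Z,H)$ and plant it, by adding $H_\beta$ to $X_\beta$ for each $\beta$. The sample and the planted box have joint law
\begin{equation}\label{eq:planted}
P(z,h)\,P_0(X)\,\mathbf1[h\in X]/\pi(h).
\end{equation}
By Chebyshev's inequality, all sides of the planted box have size at most $\kappa=\lfloor3\tau l_i\rfloor$ with probability $1-o(1)$.

For such a box, apply Lemma~\ref{lem:lists}(a) to the readout contributions of the values in each $X_\beta$. This gives a set $\Lambda(X)$. For other boxes put $\Lambda(X)=\emptyset$. By \eqref{eq:planted} and $P(z,h)\le1/|\cZ|$,
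\[
P\big(a\notin\Lambda(X)\big)\le o(1)+\kappa^qK^{-(1+\eta/2)m}(\tau l_i)^{-q}K^m=o(1).
\]
Let $N_a(X)=\sum_{h'\in X}P(h'\mid a)/\pi(h')$. By \eqref{eq:planted}, the pair $(a,X)$ has law $P_0(X)N_a(X)/l_i$. Hence
\[
P\big(N_a(X)\le4\big)\le o(1)+4C_0m^2\kappa/l_i=O(\tau)+o(1).
\]
So outside a set of samples of probability $O(\tau)+o(1)$, we have $\E[N_a(X)\mid z,h]\ge2$. On the other hand,
\begin{align*}
\E[N_a(X)\mid z,h]&=\sum_{h'}P(h'\mid a)\prod_{\beta:\,h'_\beta=h_\beta}\frac1{\pi_\beta(h_\beta)}
=\sum_{\cS}P(h_\cS\mid a)\prod_{\beta\in\cS}\Big(\frac1{\pi_\beta(h_\beta)}-1\Big)\\
&\le1+\sum_{\cS\ne\emptyset}\frac{P(h_\cS\mid a)}{\prod_{\beta\in\cS}\tau l_iP(h_\beta)} .
\end{align*}
One term of the last sum is at least $2^{-m}$. This proves \eqref{eq:trace}.

\medskip\noindent\textbf{Step 2: heads and present features can be matched.}
In a given sample, say that a set $J$ of heads \emph{serves} a present feature $a$ if $P(a\mid h_J)\ge c$. Call the sample \emph{typical} if it is accurate, the claim of Step~1 holds for all $i$ and $J$, and
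\begin{itemize}
\item[(T1)] $P(h_j)\ge\tau/K$ for all $j$;
\item[(T2)] $P(h_J,h_{J'})\ge\tau P(h_J)P(h_{J'})$ for all disjoint $J,J'$;
\item[(T3)] $P(h_J)\le(ck)^{-t}/\tau$ whenever $J$ serves at least $t$ present features.
\end{itemize}
Each instance of (T1) and (T2) fails with probability at most $\tau$. For (T3), fix $J$ and $t$ factors. Fewer than $\tau(ck)^t$ values $h_J$ exceed the bound. Each can serve at most $1/c$ categories of a factor, so each contributes probability at most $(ck)^{-t}$ to a failure. Thus a sample is typical with probability $1-O(\tau)-o(1)$.

Fix a typical sample and put $c_1=2/(c\tau)$. Choose $J$ to maximize $P(h_J)(k/c_1)^{|J|}$. Then
\begin{equation}\label{eq:max}
P(h_J)\ge(c_1/k)^{|J|},\qquad P(h_J,h_{J'})\le P(h_J)(c_1/k)^{|J'|}\quad\text{for }J'\subseteq J^c .
\end{equation}
For a present feature $a$, take $\cS$ from \eqref{eq:trace} for this $J$. Let $J'$ be the set of heads outside $J$ that occur in $\cS$. There are two cases.

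If $J\in\cS$, then \eqref{eq:trace} and (T1) give $P(h_J,h_{J'},a)\ge cP(h_J)(\tau/s)^{|J'|}$. Since $s=o(k)$, this contradicts \eqref{eq:max} for large $k$ unless $J'=\emptyset$. So $J$ serves $a$.

If $J\notin\cS$, then $J'\ne\emptyset$. By \eqref{eq:trace}, (T1), (T2) and \eqref{eq:max},
\[
\frac ck\Big(\frac\tau s\Big)^{|J'|}\le P(h_{J'},a)\le P(h_{J'})\le\frac1\tau\Big(\frac{c_1}k\Big)^{|J'|}.
\]
Thus $(k/s)^{|J'|}=O(k)$. Since $s=o(\sqrt k)$, the set $J'$ is a single head. By \eqref{eq:trace}, this head serves $a$.

A single head serves at most one present feature, by (T1), (T3) and $K=o(k^2)$. A nonempty $J$ serves fewer than $|J|$ of them, since otherwise (T3) and \eqref{eq:max} would give $(2/\tau)^{|J|}\le1/\tau$. All $m$ present features are served, so $J=\emptyset$. Hence there is a bijection between heads and present features in which each head serves its partner. Fix one such bijection for every typical sample.

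\medskip\noindent\textbf{Step 3: the partner depends only on the winning neuron.}
Fix a head $j$. Draw two samples that are conditionally independent given $H_j$. Fix factors $i$ and $i'$. Let $\mathcal E$ be the event that both samples are typical, and that head $j$ has different partners $a$ and $a'$ in them, belonging to factors $i$ and $i'$ respectively. We show that $P(\mathcal E)=o(1)$.

Write $\z=w+e_a$ and $\z'=w'+e_{a'}$. On $\mathcal E$, every other winner $\nu$ of the first sample serves a feature $a''$ of $w$. By (T1),
\[
P(\nu\mid a'')=P(a''\mid\nu)P(\nu)/P(a'')\ge c\tau/s .
\]
So in each head other than $j$, the winner lies in a list of at most $\kappa=\lceil ms/(c\tau)\rceil$ neurons that depends only on $w$. The same holds for the second sample and $w'$.

Subtract the two predictions. Head $j$ cancels, and accuracy gives
\[
\Big|\sum_{j'\ne j}\big(V_{\nu_{j'}}-V_{\nu'_{j'}}\big)-W(w-w')-W(e_a-e_{a'})\Big|^2\le4\varepsilon mn/\lambda .
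\]
Here $\nu_{j'}$ and $\nu'_{j'}$ are the winners, and $V_\nu$ is a column of $V$. Absorb $-W(w-w')$ into one of the $2m-2$ families of columns. Lemma~\ref{lem:lists}(b) shows that $a$ lies in a set $\Lambda'(w,w')$ of total probability $O(s/k)$.

Next we bound the conditional law of $w'$. A neuron $\nu$ with $P(\nu)\ge\tau/K$ can serve at most $1/c$ categories of factor $i'$. Given that $\nu$ wins, the probability that the other factors equal $w'$ and that $\nu$ serves factor $i'$ is therefore at most
\[
\frac{P(w')}{ck\,P(\nu)}=O(s)P(w').
\]
The factors of the first sample are independent, so
\[
P(\mathcal E)\le O(s)\sum_{w,w'}P(w)P(w')\sum_{a\in\Lambda'(w,w')}P(a)=O(s^2/k)=o(1).
\]

For a neuron $\nu$ of head $j$, let $\mu_\nu(a)$ be the probability, given that $\nu$ wins, that the sample is typical and head $j$ has partner $a$. Label $\nu$ by a maximizer of $\mu_\nu$. Summing the bound on $P(\mathcal E)$ over $i$ and $i'$ gives
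\[
\sum_\nu P(\nu)\max_a\mu_\nu(a)\ge\sum_\nu P(\nu)\sum_a\mu_\nu(a)^2\ge1-O(\tau)-o(1).
\]
By a union bound over $j$, the labels of the winners are exactly the present features with probability $1-O(\tau)-o(1)$. Since $\tau$ was arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:below}}

\begin{proof}
We first quantize the logits $y=W\z$. Let $g\ge2$ be a bounded integer base, and let $L$ satisfy
\begin{equation}\label{eq:digits}
g^L\ge\varepsilon^{-1/2}\lambda^{-3}.
\end{equation}
Put $\rho=\sqrt m/\lambda^2$ and $\sigma=2\rho/g^L$. Define
\[
I_t=\lfloor(y_t+\rho)/\sigma\rfloor\bmod g^L ,
\]
and predict $y_t$ by $\sigma I_t-\rho$. The deviation is at most $\sigma\le2\lambda\sqrt{\varepsilon m}$ if $|y_t|<\rho$, and at most $2|y_t|$ otherwise. By (F1), its mean square over $W$ and $Z$ is $o(\varepsilon m)$. So with high probability the error is at most $\varepsilon$.

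The prediction is an affine function of the digits of the $I_t$. Any distribution of these digits over the heads therefore admits a linear readout, with the constant absorbed into one head. The smallest $L$ satisfying \eqref{eq:digits} has $nL\log g=(1+o(1))R$.

The score is at most the average over heads of $\sum_\nu\max_aP(\nu,a)$, where $\nu$ ranges over the neurons of the head. We bound this quantity in two cases.

\medskip\noindent\textbf{Case 1: $m$ is fixed.}
Since $R\to\infty$, both $K$ and $k$ tend to infinity. Take $g=2$, $w=\lfloor\log_2K\rfloor$ and $L=\lfloor mw/n\rfloor$. This satisfies \eqref{eq:digits} for small $\varepsilon$. List the $nL$ bits task by task, in order of significance, and fill the heads with $w$ consecutive bits each. Every head receives at least $w-n$ bits.

Fix $\z\ne\z'$, and consider $f$ consecutive bits of task $t$. If they agree for the two inputs, then $y_t-y'_t$ is within $\delta$ of a multiple of $2^f\delta$. Here $\delta$ is $\sigma$ times the place value of the lowest of these bits, so $2^f\delta\le2\rho$. Over the choice of $W$, the difference $y_t-y_t'$ has a unimodal density bounded by $1$. So the bits agree with probability at most
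\[
2\delta\Big(\frac1{2^f\delta}+1\Big)\le2^{-f}(2+4\rho).
\]
The tasks are independent, and $n\log\rho=o(R)=o(\log K)$. Hence a given head has the same winner on $\z$ and $\z'$ with probability at most $2^{n-w}(2+4\rho)^n=K^{-1+o(1)}$. Expanding the square over two independent inputs gives
\[
\E_W\sum_{\nu,a}P(\nu,a)^2\le\frac mk\,K^{-1+o(1)}+mk^{-m}=o(1/K),
\]
where we used $K\le k^{3/2}$ and $m\ge2$. By the Cauchy--Schwarz inequality, $\sum_\nu\max_aP(\nu,a)=o(1)$ with high probability.

\medskip\noindent\textbf{Case 2: $m\to\infty$.}
If $K\le2^{2/\eta}$, take $g=K$ and $w=1$. Otherwise take $g=2$ and $w=\lfloor\log_2K\rfloor$. A head can then hold $w$ digits, and $w\log g\ge(1-\eta/2)\log K$. Take the smallest $L$ satisfying \eqref{eq:digits}, and fix $W$.

We hide the digits with masks. Reserve a fixed number $m_0$ of \emph{key heads}. Give each of their neurons an independent uniform mask in $\{0,\dots,g^L-1\}^n$. Give each $\z$ an independent uniform key in $[K]^{m_0}$, which the key heads output. Add the masks of the winning key neurons to $(I_1,\dots,I_n)$. Store the lowest $L$ digits of each sum in \emph{data heads}, and the remaining $O(1)$ digits of each sum in \emph{carry heads}.

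This uses at most $nL/w+1\le(1-\eta/2+o(1))m$ data heads. Since $L\to\infty$, it uses $o(m)$ carry heads. Keep all remaining heads constant; each of them contributes at most $1/k$ to our bound on the score. The readout of the key heads subtracts the masks, so the predictions are unchanged.

Fix a data head $j$. Put $x=\z-\E\z$ and $c_\nu=\E\big[x\,\mathbf1[\nu\text{ wins}]\big]$. Then
\[
\sum_\nu\max_aP(\nu,a)\le\frac1k+\Big(K\sum_\nu|c_\nu|^2\Big)^{1/2},\qquad
\sum_\nu|c_\nu|^2=\E\big[\langle x,x'\rangle\mathbf1[H_j=H_j']\big],
\]
where the primes refer to an independent input. Average the last expression over keys and masks. We may treat the keys of the two inputs as independent even when $\z=\z'$, at a cost of at most $mk^{-m}$.

If the keys differ, the two sums of masks are independent and uniform modulo $g^L$. The probability that $H_j=H'_j$ then does not depend on the inputs. This case contributes zero, because $\E\langle x,x'\rangle=0$. The keys agree with probability $K^{-m_0}$. Conditionally on this, the expression is $\sum_\nu|c_\nu|^2$ for an encoder that always uses one key. This is at most $1/k$, since (F3) gives $|c_\nu|^2\le P(\nu)/k$ for every encoder.

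The average of $K\sum_\nu|c_\nu|^2$ is thus at most $K^{1-m_0}+mk^{3/2-m}\le2^{1-m_0}+o(1)$. So some choice of keys and masks gives a deterministic encoder with score at most $1/k+2^{(1-m_0)/2}+o(1)$. Letting $m_0$ grow slowly finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}

\begin{proof}
(a) Repeat Case~3 of Appendix~\ref{app:matched} with the pairs that satisfy $V\hz=W\z$. For each of the finitely many vectors $v\ne0$ that arise there, $Wv=0$ has probability zero.

(b) Let $k=g^2$, and write $Z_1=(u,v)$ and $Z_2=(u',v')$ with $u,v,u',v'\in[g]$. Let $W_{i,(u,v)}$ be the column of $W$ for category $(u,v)$ of factor $i$. Define two heads as follows, where $\{v,v'\}$ is an unordered pair:
\[
\begin{array}{lll}
H_1=(u,\{v,v'\}),&\text{with readout}&W_{1,(u,v)}+W_{1,(u,v')},\\[2pt]
H_2=(u',v',u),&\text{with readout}&W_{2,(u',v')}-W_{1,(u,v')}.
\end{array}
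\]
Each head needs at most $g^3=K$ neurons. The two readouts add up to the exact contribution of the two factors. When $v\ne v'$, no feature has conditional probability above $1/2$ given $H_1$. So the label of the first winner is absent with probability at least $\frac12-\frac1{2g}$.

Apply this construction to $\lfloor m/2\rfloor\ge m/3$ disjoint pairs of factors, and copy a remaining factor into its own head. The score is at most $1-\frac13\big(\frac12-\frac1{2g}\big)=\frac56+\frac1{6g}$.
\end{proof}

\end{document}
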